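\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\parhead}[1]{\par\smallskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Lowering the Price of Decentralization in Block Building}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized block building, $K\ge2$ builders choose where to locate, and latency decides which transactions each of them can include. \"Oz et al.\ proved that the Price of Anarchy of this game is at most $2$ when a transaction's value is split equally among its includers, and that this constant is asymptotically tight.

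We lower the bound to $1/(1-(1-1/K)^K)<e/(e-1)\approx1.582$ by changing only the split. We use the discounted Shapley value with discount $1-1/K$. Like equal splitting, it is anonymous, nonnegative and exactly budget-balanced, and it induces an exact potential game. The bound holds for coarse correlated equilibria, even when builders collude in arbitrary fixed coalitions. For every $K$, it is the best possible among rules that observe neither transaction origins nor builder locations. At pure equilibria, the rule also reduces the worst ratio between two builders' utilities from $2$ to less than $1.881$. For equal splitting itself, we determine the exact worst-case Price of Anarchy in terms of $K$ and the largest reception probability.
\end{abstract}

\section{Introduction}

Protocols with several concurrent builders let a transaction enter the chain through any one of them, so that no single party controls inclusion~\cite{gnr,ghr}. A user benefits only if some builder is close enough to receive the transaction before the deadline. The protocol cannot tell builders where to run their machines. What it does control is the division of fees, and builders locate in response to that division.

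\"Oz, Wu, Correia, Yang, Mazorra and Leonardos~\cite{oz} formalized this situation as the \emph{builder region game}. They call its Price of Anarchy (PoA) the \emph{price of decentralization}. Their main theorem bounds it by $2$ when the includers of a transaction share its value equally, and they give instances whose ratio approaches $2$. They also show that utilities at a pure equilibrium differ by a factor of at most $2$, and that the Herfindahl--Hirschman Index (HHI) of the utility shares of $K$ builders is at most $9/(8K)$. They leave other sharing rules for future work.

A constant below $2$ therefore requires a different rule, and the standard candidates each give something up. Gairing's rule for covering games~\cite{gairing} has a PoA of about $e/(e-1)$, but in general leaves part of the value undistributed. A fixed priority order distributes everything, but favors some builders by name. Pooling all fees is fair and balanced, but its equilibria are the local optima of coverage, which can again lose a factor close to $2$. Can a protocol lower the price of decentralization while treating builders identically and paying out exactly what users pay in? If so, how far?

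In this paper, we answer both questions for every number of builders. Put
\[
\alpha_K:=1-\Bigl(1-\frac1K\Bigr)^K>1-\frac1e .
\]
Our rule pays each builder a \emph{bonus} for the transactions it includes and a \emph{rebate} for those that others include (cf.\ Section~\ref{sec:model}). The two are matched so that a builder that receives a transaction with probability $1/K$ earns the same expected amount from it however many others receive it. A builder that picks a random region from the planner's placement is then protected against crowding. It earns at least an $\alpha_K/K$ fraction of the optimal welfare wherever the others locate, and adding these $K$ guarantees gives the welfare bound (cf.\ Section~\ref{sec:theory}). Our contributions are the following.

\begin{itemize}
\item We give an anonymous, nonnegative, exactly budget-balanced rule under which the game has an exact potential and PoA at most $1/\alpha_K$. The bound covers coarse correlated equilibria and any partition of the builders into colluding groups (Theorem~\ref{thm:main}).

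\item We show that no rule that is blind to transaction origins and builder locations does better, even for pure equilibria and even if it burns fees, pays subsidies or discriminates among builders (Proposition~\ref{prop:lower}). Among budget-balanced rules that divide each transaction anonymously by its number of includers and never penalize inclusion, ours is the only optimal one (Theorem~\ref{thm:unique}).

\item We sharpen the theorem of~\cite{oz} for equal splitting to the exact worst-case PoA for each $K$ and each upper bound on the reception probabilities (Theorem~\ref{thm:equal}).

\item We find the exact worst-case utility ratio at pure equilibria of our rule. It is below $1.881$, and the HHI is below $1.103/K$ (Theorem~\ref{thm:disp} and Corollary~\ref{cor:hhi}).

\item We extend the welfare bound to monotone submodular block values, which allows capacity constraints, and to latencies correlated through a common network state. If builders have different action sets, the bound for non-colluding builders becomes $1/\alpha_K+1/K$ (Theorem~\ref{thm:ext}).
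\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
 & $K=2$ & $K=3$ & $K=5$ & $K=12$ & $K\to\infty$\\
\midrule
PoA bound of~\cite{oz} for equal splitting & 2 & 2 & 2 & 2 & 2\\
Exact PoA of equal splitting, $2-1/K$ & 1.500 & 1.667 & 1.800 & 1.917 & 2\\
PoA of Gairing's rule in covering games & 1.500 & 1.571 & 1.582 & 1.582 & 1.582\\
\textbf{PoA of the discounted rule, $1/\alpha_K$} & \textbf{1.333} & \textbf{1.421} & \textbf{1.487} & \textbf{1.543} & \textbf{1.582}\\
\midrule
Utility ratio bound of~\cite{oz} for equal splitting & 2 & 2 & 2 & 2 & 2\\
\textbf{Utility ratio of the discounted rule} & \textbf{1.667} & \textbf{1.759} & \textbf{1.816} & \textbf{1.856} & \textbf{1.880}\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees, rounded from the closed forms. Gairing's rule is not budget-balanced for $K\ge3$.}
\label{tab:values}
\end{table}

\subsection{Related work}

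\parhead{Geography of concurrent builders}
We use the model of~\cite{oz}. Babel, Milionis and Xue~\cite{bmx} study location choice when proposers must also reach a quorum, and Moallemi, Pai, Robinson and Schlegel~\cite{mprs} analyze another location game between concurrent proposers. These papers work with different payoff models. Fee mechanisms for multi-proposer protocols are studied in~\cite{ghr}.

\parhead{Covering games and utility design}
The factor $2$ goes back to Vetta~\cite{vetta}, and smoothness~\cite{roughgarden} carries it to coarse correlated equilibria. The closest work to ours is Gairing's~\cite{gairing}; see also~\cite{rpm,pm}. It treats deterministic covering games with player-specific action sets and pays only the players that cover an element. The optimal PoA there is $E_K/(E_K-1)$, where $E_K=\frac1{(K-1)(K-1)!}+\sum_{i=0}^{K-1}\frac1{i!}$. As $K\to\infty$, our bonus becomes proportional to Gairing's limiting rule. For every finite $K$ our bound is smaller,\footnote{Both bounds have the form $x/(x-1)$, ours with $x=(1-1/K)^{-K}$. For $K=2$ the two values of $x$ are $3$ and $4$. For $K\ge3$, we have $E_K<e+\frac1{(K-1)K!}\le e+\frac1{2K}\le\sum_{i\ge0}\binom{K+i-1}{i}K^{-i}=(1-1/K)^{-K}$.} which is possible because all builders choose from the same regions (Table~\ref{tab:values}). The rebate supplies exact budget balance and the individual guarantee behind our collusion bound.

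For equal splitting, the value $2-1/K$ is known under deterministic coverage~\cite{gairing,rpm,nakajima}. Marden and Wierman~\cite{mw} and Paccagnan and Marden~\cite{pm} treat players with one common success probability, and a bound of the form in Theorem~\ref{thm:equal} goes back to the single-sector sensor model of~\cite{mw}. Our theorem allows the probabilities to vary with the source, the region and the time.

\parhead{Greedy algorithms and discounted values}
The number $\alpha_K$ is the guarantee of the greedy algorithm~\cite{nwf}. Order-based sharing~\cite{gkpp} can imitate that algorithm: if each transaction goes to its first includer in a fixed ranking, pure equilibria are greedy solutions. Thus $\alpha_K$ is easy to reach without anonymity. However, that rule may pay everything to one builder, and averaging it over rankings gives back equal splitting. The idea of reaching $1-1/e$ at local optima of a modified potential is developed for submodular functions by Filmus and Ward~\cite{fw}.

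Discounted Shapley values were introduced by Joosten~\cite{joosten} and studied further in~\cite{dr,bf}, and their efficiency and potential are known. Our contribution is to show what the discount $1-1/K$ does to equilibrium welfare and utilities. Obtaining resistance to collusion from individual payoff guarantees is an idea used in mechanism design by Cs\'oka~\cite{csoka}.

\section{Model}\label{sec:model}

\subsection{Sources, regions, and reception}

We recall the game of~\cite{oz}. There are builders $\B=\{1,\dots,K\}$ with $K\ge2$, a finite set $\mathcal R$ of regions, and a finite set $\mathcal I$ of sources. Source $I$ lies in region $r(I)$. During a round $[0,\Delta]$ it emits a random finite set $\mathcal J_I$ of transactions, with emission times $t_j$ and values $V_j>0$. The source has an expected total value $\Lambda_I\in(0,\infty)$ and a probability density $\rho_I$ on $[0,\Delta]$, meaning that
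\[
\E\sum_{j\in\mathcal J_I}V_j\,h(t_j)=\Lambda_I\int_0^\Delta h(t)\rho_I(t)\,dt
\]
for all bounded measurable $h$. Different sources need not be independent.

Builder $b$ picks a region $s_b\in\mathcal R$, and $\s=(s_1,\dots,s_K)$ is the profile. The latency from region $k$ to region $i$ is a random variable $D_{k\to i}$ with an arbitrary distribution. A builder in region $i$ receives a transaction emitted by $I$ at time $t$ with probability
\[
q_I(i,t):=\Pr\bigl(D_{r(I)\to i}\le\Delta-t\bigr).
\]
Builder $b$ includes the set $T_b$ of all transactions that it receives. Given the emitted transactions, the sets $T_b$ are independent, and the law of $T_b$ depends only on $s_b$.

For one transaction, let $x_b\in\{0,1\}$ indicate that $b$ includes it. Let $n:=\sum_bx_b$ be the number of includers, and let $m_b:=n-x_b$ count those other than $b$. For a function $Z$ of $(x_1,\dots,x_K)$, write
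\[
\avg{Z}:=\sum_{I\in\mathcal I}\Lambda_I\int_0^\Delta\rho_I(t)\,\E[Z\mid I,t]\,dt ,
\]
where, given $(I,t)$, the $x_b$ are independent with means $q_I(s_b,t)$. This is the expected value-weighted sum of $Z$ over the transactions of a round.

\subsection{Sharing rules and welfare}

The \emph{welfare} of a profile is the expected value included, $W(\s):=\avg{\mathbf 1\{n\ge1\}}$.

A \emph{sharing rule} observes the value, the emission time and the set of includers of every included transaction. From these data it computes, possibly at random, a real payment with finite expectation for each builder. It does not observe the transactions' sources or the builders' regions. The utility $u_b(\s)$ is the expected payment to $b$.

A rule is \emph{count-based} if, for each transaction $j$, it pays builder $b$ the amount
\[
V_j\,\bigl[x_b\,g(m_b+1)+a(m_b)\bigr].
\]
We call $g$ the \emph{bonus} and $a$ the \emph{rebate}, and require $a(0)=0$. These are exactly the anonymous rules that pay a fraction of each included transaction's value determined by its set of includers. Such a rule is \emph{inclusion-compatible} if $g\ge0$, and \emph{budget-balanced} if
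\begin{equation}\label{eq:bb}
n\,g(n)+n\,a(n-1)+(K-n)\,a(n)=1\qquad(1\le n\le K).
\end{equation}
Here and below, terms with coefficient zero are omitted. Equal splitting has $g(n)=1/n$ and $a=0$.

Throughout, we abbreviate
\[
\theta:=\frac1K,\qquad\delta:=1-\frac1K,\qquad\alpha:=\alpha_K=1-\delta^K .
\]

\begin{definition}[Discounted rule]\label{def:rule}
The \emph{discounted rule} is the count-based rule with bonus $f$ and rebate $\tau$ given by
\[
f(n):=\int_0^1(\delta z)^{n-1}(1-\theta z)^{K-n}\,dz,
\qquad
\tau(m):=\theta\,\bigl(f(1)-f(m+1)\bigr),
\]
for $1\le n\le K$ and $0\le m\le K-1$.
\end{definition}

For example, let $K=3$. A sole includer gets $19/27$ of the value, and the other builders get $4/27$ each. Two includers get $11/27$ each, and the third builder gets $5/27$. Three includers get $1/3$ each. Section~\ref{sec:ext} identifies the rule with the $\delta$-discounted Shapley value.

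\subsection{Equilibria and the planner's benchmark}

Fix a welfare-maximizing profile $\s^*$ and assume $W^*:=W(\s^*)>0$. A profile is a \emph{pure Nash equilibrium} if no builder gains by changing its region. The PoA is the largest ratio $W^*/W(\s)$ over these equilibria.

More generally, let $\mathcal P$ be a partition of $\B$ into coalitions that coordinate their locations and pool their rewards. A distribution over profiles is a \emph{$\mathcal P$-equilibrium} if
\begin{equation}\label{eq:peq}
\E\sum_{b\in S}u_b(\s)\ \ge\ \E\sum_{b\in S}u_b(\s'_S,\s_{-S})
\end{equation}
for all $S\in\mathcal P$ and all $\s'_S\in\mathcal R^S$. When all coalitions are singletons, this is a \emph{coarse correlated equilibrium}. Pure and mixed Nash equilibria are special cases.

\section{Equilibrium, Efficiency, and Concentration Bounds}\label{sec:theory}

We begin by checking that the discounted rule keeps the structural properties of equal splitting. We then bound its PoA, prove optimality, and compare it with equal splitting in both welfare and utility concentration. Proofs not given here are in Appendix~\ref{app:proofs}.

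\subsection{Budget balance and an exact potential}

\begin{lemma}[Properties of the discounted rule]\label{lem:basic}
Let $\gamma:=\delta^{K-1}/\alpha$ and $\beta:=1-\gamma$.
\begin{enumerate}
\item[(i)] The bonus $f$ is decreasing, $f(1)=\alpha$, and $f(n)>1/(en)$. The rebate $\tau$ is nonnegative and increasing.
\item[(ii)] The rule is budget-balanced. Hence $\sum_bu_b(\s)=W(\s)$ for every profile.
\item[(iii)] We have $f(2)=\beta\alpha$ and $\tau(1)=\theta\gamma\alpha$. Moreover, $f(n+1)\ge\beta f(n)$ for $n<K$, and $nf(n)\le\alpha$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Exact potential and pure equilibria]\label{prop:potential}
Under the discounted rule, $\Phi(\s):=\avg{\sum_{\ell=1}^nf(\ell)}$ is an exact potential. Consequently, a pure Nash equilibrium exists, and every sequence of strict unilateral improvements is finite.
\end{proposition}

\begin{proof}
The difference $\Phi(\s)-u_b(\s)=\avg{\sum_{\ell=1}^{m_b}f(\ell)-\tau(m_b)}$ does not depend on $s_b$. A strict improvement therefore raises $\Phi$, which takes finitely many values~\cite{ms}.
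\end{proof}

\subsection{Price of Anarchy under the discounted rule}

The efficiency analysis rests on a guarantee that each builder can secure alone.

\begin{lemma}[Individual guarantee]\label{lem:safe}
Under the discounted rule, for every builder $b$ and all regions $\s_{-b}$ of the other builders,
\[
\frac1K\sum_{c=1}^Ku_b(s^*_c,\s_{-b})\ \ge\ \frac{\alpha_K}{K}\,W^* .
\]
\end{lemma}

The reason is the identity $\theta f(m+1)+\tau(m)=\theta\alpha$. For a builder that includes a transaction with probability $1/K$, the rebate replaces exactly the bonus that is lost to crowding.

\begin{theorem}[Price of Anarchy bound]\label{thm:main}
Under the discounted rule, for every partition $\mathcal P$ and every $\mathcal P$-equilibrium, each coalition $S\in\mathcal P$ has expected total utility at least $\frac{|S|}{K}\alpha_KW^*$, and
\[
\E\,W(\s)\ \ge\ \Bigl(1-\Bigl(1-\frac1K\Bigr)^K\Bigr)W^* .
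\]
In particular, $\mathrm{PoA}\le1/\alpha_K<e/(e-1)$.
\end{theorem}

\begin{remark}[Builders that do not optimize]\label{rem:faulty}
The bound for a coalition $S$ uses~\eqref{eq:peq} only for $S$, and all payments are nonnegative. So if disjoint coalitions with $h$ members in total satisfy~\eqref{eq:peq}, the expected welfare is at least $\frac hK\alpha_KW^*$, whatever motivates the remaining builders.
\end{remark}

We next show that one instance defeats all sharing rules at once. It is related to the familiar example of uniform mixing over $K$ equally valuable sites (see, e.g.,~\cite{nakajima}). A hub with unreliable links to every site turns that mixed outcome into a pure one.

\begin{proposition}[Optimality among all sharing rules]\label{prop:lower}
For every $K\ge2$, there are an instance and a profile $\s$ with $W(\s)=\alpha_KW^*$ such that $\s$ is a pure Nash equilibrium under every sharing rule in the sense of Section~\ref{sec:model}. The rule need not be count-based, anonymous, nonnegative or budget-balanced.
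\end{proposition}

\begin{theorem}[Uniqueness of the optimal rule]\label{thm:unique}
Fix $K\ge2$ and a count-based, budget-balanced, inclusion-compatible rule. If every pure Nash equilibrium of every $K$-builder instance satisfies $W(\s)\ge\alpha_KW^*$, then the rule is the discounted rule.
\end{theorem}

\parhead{Interpretation}
The smallest worst-case price of decentralization that a sharing rule can achieve is exactly $1/\alpha_K$. Requiring anonymity, nonnegative payments and budget balance does not raise it. Within the class of Theorem~\ref{thm:unique}, it cannot be reached without paying builders that missed the transaction.

\subsection{Exact Price of Anarchy under equal splitting}

To measure the gain for a given $K$, we need the exact value for equal splitting. For $p\in(0,1]$, define
\[
\Gamma(K,p):=\max_{1\le\ell\le K}\left\{\frac{1-(1-p)^\ell}{1-(1-p)^K}+\frac{K-\ell}{K}\right\},
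\]
where $\ell$ is an integer.

\begin{theorem}[Equal splitting]\label{thm:equal}
Suppose that $q_I(i,t)\le p$ for all $I$, $i$ and $t$. Under equal splitting, every coarse correlated equilibrium satisfies $W^*\le\Gamma(K,p)\,\E\,W(\s)$. For every $K$ and $p$, equality holds at a pure Nash equilibrium of some such instance.
\end{theorem}

With no restriction on reception, the value is $\Gamma(K,1)=2-1/K$. It is strictly smaller for $p<1$; for instance, $\Gamma(5,1/2)\approx1.374$. When links are unreliable, the planner also duplicates coverage, and so crowding costs less.

\subsection{Dispersion and concentration of utilities}

The discounted bonus favors a sole includer more than equal splitting does, since $f(2)/f(1)<1/2$. By itself this would widen the gap between builders. The rebate more than offsets the effect. With $\gamma$ as in Lemma~\ref{lem:basic}, put
\[
\kappa_K:=1+\frac{\gamma(K-\gamma)}{K-\gamma-(K-2)\gamma^2}.
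\]

\begin{theorem}[Utility dispersion]\label{thm:disp}
Under the discounted rule, every pure Nash equilibrium satisfies
\[
\max_bu_b(\s)\le\kappa_K\min_bu_b(\s),
\]
and for each $K$ some equilibrium attains equality. Moreover,
\[
\kappa_K\le\kappa_\infty:=1+\frac{e-1}{e(e-2)}<1.881 .
\]
\end{theorem}

As in~\cite{oz}, the proof lets one builder move to another's region. We add a lower bound on a builder's rebate in terms of the bonuses earned by the others.

\begin{corollary}[Utility concentration]\label{cor:hhi}
Under the discounted rule, every pure Nash equilibrium satisfies
\[
\mathrm{HHI}(\s):=\sum_b\Bigl(\frac{u_b(\s)}{W(\s)}\Bigr)^2\le\frac{(1+\kappa_K)^2}{4\kappa_KK}<\frac{1.103}{K}.
\]
\end{corollary}

\begin{proof}
Write $\kappa=\kappa_K$, and let $y$ be the smallest of the shares $y_b=u_b(\s)/W(\s)$. The shares sum to $1$ and lie in $[y,\kappa y]$. Summing $(y_b-y)(\kappa y-y_b)\ge0$ over $b$ gives $\mathrm{HHI}(\s)\le(1+\kappa)y-K\kappa y^2\le(1+\kappa)^2/(4\kappa K)$. The last expression increases with $\kappa\ge1$, and $(1+\kappa_\infty)^2/(4\kappa_\infty)=1.10298\ldots$
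\end{proof}

\parhead{Interpretation}
The corresponding constants for equal splitting are $2$ and $1.125$. The discounted rule thus improves all three worst-case bounds of~\cite{oz} together.

\section{Capacity Constraints and Correlated Latencies}\label{sec:ext}

The welfare bound needs less than the model assumes. In the \emph{extended game}, a random state $\omega$ specifies the emitted transactions and the network conditions. It also specifies a block value $v=v_\omega$ on sets of emitted transactions. We assume that $v(\emptyset)=0$, that $v$ is monotone, and that it is submodular: $v(T\cup O)-v(T)$ is nonincreasing in $T$ for each set $O$. The value of all emitted transactions has finite expectation.

Builder $b$ chooses an action $s_b$ from a finite set $\mathcal A_b$. Given $\omega$, the sub-blocks $T_b$ are independent, and the law of $T_b$ depends only on the action $s_b$. Write $T_P:=\bigcup_{b\in P}T_b$ and $W(\s):=\E\,v(T_\B)$.

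An action may consist of a region and a policy for filling a sub-block of limited size. A final block with room for $N$ transactions is modeled by letting $v(T)$ be the sum of the $N$ largest values in $T$. Regional outages and delays shared by co-located builders can be placed in $\omega$.

Order the builders uniformly at random, and let $P_b$ be the set of predecessors of $b$. The \emph{$\delta$-discounted Shapley value}~\cite{joosten} pays
\begin{equation}\label{eq:shapley}
\pi_b:=\E_{\mathrm{order}}\Bigl[\delta^{K-1-|P_b|}\bigl(v(T_{P_b}\cup T_b)-\delta\,v(T_{P_b})\bigr)\Bigr].
\end{equation}

\begin{theorem}[Extended game]\label{thm:ext}
With $\delta=1-1/K$, the payments~\eqref{eq:shapley} are nonnegative, sum to $v(T_\B)$, and induce an exact potential game. For additive $v$ they coincide with the discounted rule. In addition:
\begin{enumerate}
\item[(a)] If all builders have the same action set, Lemma~\ref{lem:safe} and Theorem~\ref{thm:main} hold in the extended game.
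\item[(b)] For arbitrary action sets, every coarse correlated equilibrium satisfies
\[
W^*\le\Bigl(\frac1{\alpha_K}+\frac1K\Bigr)\E\,W(\s).
\]
\end{enumerate}
\end{theorem}

Part (b) applies, for example, when some builders are barred from some regions. Its factor is below $2$ for every $K\ge2$ and tends to $e/(e-1)$.

\section{Discussion}

\subsection{Implications for the design of sharing rules}

In the builder region game, adopting the discounted rule means replacing one table of fee fractions by another. The table depends only on $K$, and no location has to be reported or verified. In~\eqref{eq:shapley}, a discount of $1$ would give equal splitting and a discount of $0$ would give full pooling. The optimal rule lies between these two designs.

\"Oz et al.\ point out that committee-level sharing invites free riding. Under the discounted rule, a builder that drops a transaction with $n$ includers forfeits the fraction $f(n)>1/(en)$ of its value. The marginal reward for inclusion is therefore always more than $1/e$ of that under equal splitting.

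\subsection{Future work}

\parhead{Unreliable networks}
Theorem~\ref{thm:equal} is exact for every reliability bound $p$, whereas we prove optimality of the discounted rule only over unrestricted instances. The best rule for a known $p<1$ remains open.

\parhead{Additional information}
Proposition~\ref{prop:lower} does not cover rules that observe authenticated origins or locations. It would be useful to know how much such information can help when the source values are unknown to the protocol.

\subsection{Scope and limitations}

Our comparisons concern worst cases. We do not claim that the discounted rule yields higher welfare on every instance, and we report no simulations. The concentration bounds are proved for pure equilibria of the builder region game, not for the extended game. We do not bound the time needed to reach a pure equilibrium, or to evaluate~\eqref{eq:shapley} for a general $v$.

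The committee is fixed and has no operating costs. One entity holding several seats is covered as a coalition. Free creation of seats is not covered, and it would matter because an idle builder collects rebates. Finally, as in~\cite{oz}, the payment $V_j$ is exogenous. A sole includer keeps only $\alpha_KV_j$, so a model with bidding would have to address side payments from users to builders.

\section{Conclusion}

The factor $2$ in the builder region game is a consequence of equal splitting. The discounted Shapley value with discount $1-1/K$ replaces it with $1/(1-(1-1/K)^K)$, which is optimal among rules that see neither origins nor locations. The rule keeps anonymity, budget balance and pure equilibria, its welfare bound survives collusion within the committee, and its worst-case bounds on utility concentration are smaller.

\appendix
\section{Omitted Proofs}\label{app:proofs}

We use two conventions. First, a builder's rebate under a count-based rule does not depend on its own region. Unilateral deviations can therefore be compared through the \emph{expected bonus} $d_b:=\avg{x_b\,g(m_b+1)}$.

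Second, we describe instances by a table of time-independent reception probabilities, with uniform densities $\rho_I$. The \emph{value} of a source means $\Lambda_I$. Every such table is realizable in the model. A probability $q$ comes from a latency that equals $0$ with probability $q$ and $2\Delta$ otherwise. If the sources' regions are not specified, give each source a new region of its own, in which a builder has the same reception probabilities as in the first listed region. These copies create no new payoffs and do not change $W^*$.

We also write $C(q):=1-(1-q)^K$, so that $C(\theta)=\alpha$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) We have $f(1)=\int_0^1(1-\theta z)^{K-1}dz=1-\delta^K$. For $0<z<1$ we have $0<\delta z<1-\theta z$, so $f$ is decreasing. Hence $\tau$ increases from $\tau(0)=0$. Since $1-\theta z\ge\delta$, we get $f(n)\ge\delta^{K-1}/n>1/(en)$.

(ii) Fix $1\le n\le K$. The polynomial $(\delta z)^n(1-\theta z)^{K-n}$ equals $0$ at $z=0$ and $\delta^K$ at $z=1$. Integrating its derivative gives
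\begin{equation}\label{eq:rec}
\delta\,n\,f(n)-\theta\,(K-n)\,f(n+1)=\delta^K .
\end{equation}
The fraction paid to builder $b$ is
\begin{equation}\label{eq:pay}
x_bf(m_b+1)+\tau(m_b)=\theta\alpha+(x_b-\theta)f(m_b+1).
\end{equation}
Sum this over the $n$ includers and the $K-n$ other builders. By~\eqref{eq:rec}, the total is $\alpha+\delta^K=1$. A transaction with no includer pays nothing, so $\sum_bu_b(\s)=W(\s)$.

(iii) For $n=1$, equation~\eqref{eq:rec} reads $\delta(f(1)-f(2))=\delta^K$. Thus $f(1)-f(2)=\gamma\alpha$, which gives the values of $f(2)$ and $\tau(1)$. By Cauchy--Schwarz, $f(n+1)^2\le f(n)f(n+2)$ for $n\le K-2$. The ratios $f(n+1)/f(n)$ are therefore nondecreasing, and the first is $\beta$. Finally, for $n\ge2$, budget balance and the monotonicity of $\tau$ give
\[
nf(n)=1-n\tau(n-1)-(K-n)\tau(n)\le1-(K-1)\tau(1)=f(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
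Fix a source $I$ and a time $t$. Let $y_c:=q_I(s_c^*,t)$, and let $w^*:=1-\prod_c(1-y_c)$ be the coverage probability under $\s^*$. Then $w^*\le1$ and, by the union bound, $w^*\le\sum_cy_c$.

Suppose that $b$ chooses $s_c^*$ for a uniformly random $c$. It receives the transaction with probability $\theta\sum_cy_c\ge\theta w^*$, independently of $m_b$. Given $m_b=m$, its expected fraction of the value is at least
\[
\theta w^*f(m+1)+\tau(m)\ \ge\ w^*\bigl(\theta f(m+1)+\tau(m)\bigr)=\theta\alpha\,w^* ,
\]
where we used $f\ge0$ and $\tau\ge0$. The right side does not depend on $m$. Multiplying by $\Lambda_I\rho_I(t)$, integrating over $t$ and summing over $I$ turns it into $\theta\alpha W^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $S\in\mathcal P$. Let each member draw one of $s_1^*,\dots,s_K^*$ uniformly, independently of the other members and of $\s$. Call the resulting joint choice $\s'_S$. For $b\in S$, condition on $\s_{-S}$ and on the draws of the other members. Lemma~\ref{lem:safe} then gives $\E\,u_b(\s'_S,\s_{-S})\ge\theta\alpha W^*$. Averaging~\eqref{eq:peq} over $\s'_S$ yields
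\[
\E\sum_{b\in S}u_b(\s)\ge|S|\,\theta\alpha W^* .
\]
Summing over $S\in\mathcal P$ and applying Lemma~\ref{lem:basic}(ii) gives $\E\,W(\s)\ge\alpha W^*$. The last claim follows from $(1-1/K)^K<1/e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take regions $0,1,\dots,K$ and a source $I_c$ in each region $c\ge1$. In every round, exactly one transaction is emitted. It has value $1$, and its source and time are independent and uniform. Thus $\Lambda_{I_c}=1/K$. A builder in region $c\ge1$ always receives from $I_c$ and never from the other sources. A builder in the hub, region $0$, receives from every source with probability $1/K$.

One builder in each region $c\ge1$ covers everything, so $W^*=1$. Let $\s$ put all builders in the hub. Then $x_1,\dots,x_K$ are independent Bernoulli variables with mean $1/K$, jointly independent of the source and the time. Hence $W(\s)=\alpha$.

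If builder $b$ moves to region $c$, then $x_b$ becomes the indicator that the source is $I_c$. This is again a Bernoulli variable with mean $1/K$, independent of the time and of the other builders' indicators. The data observed by the rule have the same law as before the move. The expected payment to $b$ is therefore unchanged, and $\s$ is a pure Nash equilibrium.
\end{proof}

For rules that process transactions separately, the same argument applies to each transaction. The sources can then be taken to be independent Poisson processes with equal rates and unit values.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let the rule have bonus $g\ge0$ and rebate $a$. We first show that the bonus decreases on average, then determine it up to a scalar, and finally use budget balance.

\parhead{Step 1: The bonus decreases on average}
Let $\varphi(q):=\E\,g(1+\Bin(K-1,q))$. Given finitely many pairs $(q_i,w_i)$ with $q_i\in[0,1]$ and $w_i>0$, create sources $(i,c)$ of value $w_i/K$ for $c=1,\dots,K$. A hub receives from source $(i,c)$ with probability $q_i$. For each $c$, a region $o_c$ receives with certainty from the sources whose second coordinate is $c$, and from no others.

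Here $W^*=\sum_iw_i$. With all builders in the hub, the welfare is $\sum_iw_iC(q_i)$ and each expected bonus is $\sum_iw_iq_i\varphi(q_i)$. A move to $o_c$ gives the expected bonus $\theta\sum_iw_i\varphi(q_i)$. The hypothesis of the theorem thus implies
\begin{equation}\label{eq:hub}
\sum_iw_i(q_i-\theta)\varphi(q_i)\ge0
\quad\Longrightarrow\quad
\sum_iw_i\bigl(C(q_i)-C(\theta)\bigr)\ge0 .
\end{equation}
For a single pair with $q_1=0$ the conclusion is false, so $g(1)=\varphi(0)>0$. As $g\ge0$ and $\theta<1$, it follows that $\varphi(\theta)>0$.

For small $\varepsilon>0$, take the two pairs $q_\pm=\theta\pm\varepsilon$, $w_\pm=\varphi(\theta\mp\varepsilon)$. The first sum in~\eqref{eq:hub} is zero. By Taylor expansion, the second is
\[
\varepsilon^2\bigl(\varphi(\theta)C''(\theta)-2\varphi'(\theta)C'(\theta)\bigr)+O(\varepsilon^3).
\]
It must be nonnegative, and $C''(\theta)<0<C'(\theta)$. Hence $\varphi'(\theta)<0$. Let $M\sim\Bin(K-2,\theta)$. Differentiating $\varphi$ gives $\varphi'(\theta)=(K-1)\,\E[g(M+2)-g(M+1)]$, so
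\[
\eta:=\E\bigl[g(M+1)-g(M+2)\bigr]>0 .
\]

\parhead{Step 2: The bonus is a multiple of $f$}
Let $\mu$ be a strictly positive probability vector on $\{0,\dots,K\}$. For every $S\subseteq\B$ and $c\in\{1,\dots,K\}$, create a source $(S,c)$ of value $\theta\mu(|S|)/\binom K{|S|}$. Reception is deterministic. Region $h_b$ receives exactly from the sources with $b\in S$, and region $o_c$ exactly from those with second coordinate $c$. Then $W^*=1$, and the profile $\s=(h_1,\dots,h_K)$ has welfare $1-\mu(0)$.

At $\s$, each expected bonus equals $\theta\sum_n\mu(n)\,n\,g(n)$. After a move to $o_c$, it equals $\theta^2\sum_n\mu(n)[n\,g(n)+(K-n)g(n+1)]$. The loss from that move is $\theta\sum_n\mu(n)G(n)$, where
\[
G(n):=\delta\,n\,g(n)-\theta\,(K-n)\,g(n+1)\qquad(0\le n\le K).
\]

Let $\mu_0$ be the law of $\Bin(K,\theta)$. Since $\delta(n+1)\mu_0(n+1)=\theta(K-n)\mu_0(n)$, the sum $\sum_n\mu_0(n)G(n)$ telescopes to $0$. Under $\mu_0$, a source drawn in proportion to its value has each builder in $S$ independently with probability $\theta$. So builder $b$ has expected bonus $\theta\,\E[\delta g(M+1)+\theta g(M+2)]$, while a move to $h_{b'}$ with $b'\ne b$ gives $\theta\,\E\,g(M+2)$. That move loses $\theta\delta\eta>0$. By continuity, it remains unprofitable for all $\mu$ close to $\mu_0$.

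Now let $z\in\mathbb R^{K+1}$ satisfy $\sum_nz(n)=0$ and $\sum_nz(n)G(n)=0$. For small $\varepsilon>0$, both $\mu_0+\varepsilon z$ and $\mu_0-\varepsilon z$ are strictly positive probability vectors for which $\s$ is a pure Nash equilibrium. The two welfares are $\alpha-\varepsilon z(0)$ and $\alpha+\varepsilon z(0)$. Both are at least $\alpha$, so $z(0)=0$.

It follows that the vector $(1,0,\dots,0)$ is a linear combination of $G$ and the all-ones vector. The coefficient of $G$ is nonzero, because $(1,0,\dots,0)$ is not constant. Therefore $G$ is constant on $\{1,\dots,K\}$. Write this constant as $\lambda\delta^K$. By~\eqref{eq:rec}, the function $\tilde g:=g-\lambda f$ satisfies
\[
\delta\,n\,\tilde g(n)=\theta\,(K-n)\,\tilde g(n+1)\qquad(1\le n\le K).
\]
The case $n=K$ gives $\tilde g(K)=0$, and downward induction gives $g=\lambda f$.

\parhead{Step 3: Budget balance determines the rest}
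Put $\tilde a:=a-\lambda\tau$, so that $\tilde a(0)=0$. Both rules satisfy~\eqref{eq:bb}, and hence
\[
n\,\tilde a(n-1)+(K-n)\,\tilde a(n)=1-\lambda\qquad(1\le n\le K).
\]
Multiply by $(-1)^n\binom Kn$ and sum over $n$. The left side vanishes, because $\tilde a(0)=0$ and $(K-m)\binom Km=(m+1)\binom K{m+1}$. The right side is $-(1-\lambda)$. Thus $\lambda=1$, and upward induction gives $\tilde a=0$. We conclude that $g=f$ and $a=\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Write $\Gamma=\Gamma(K,p)$. We prove that every profile $\s$ satisfies
\begin{equation}\label{eq:smooth}
\sum_b\frac1K\sum_cu_b(s_c^*,\s_{-b})\ \ge\ W^*-(\Gamma-1)\,W(\s).
\end{equation}
At a coarse correlated equilibrium, the expectation of the left side is at most $\E\sum_bu_b(\s)=\E\,W(\s)$. So~\eqref{eq:smooth} gives the upper bound.

\parhead{Step 1: Reduction to one transaction}
Fix $(I,t)$. Put $q_b:=q_I(s_b,t)$, $y_c:=q_I(s_c^*,t)$ and $Y:=\sum_cy_c$. Let $w:=1-\prod_b(1-q_b)$ and $w^*:=1-\prod_c(1-y_c)$. Since $1/(m+1)=\int_0^1(1-z)^m\,dz$, the contribution of $(I,t)$ to the left side of~\eqref{eq:smooth} is $YH$, where
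\[
H:=\int_0^1\frac1K\sum_b\prod_{b'\ne b}(1-zq_{b'})\,dz .
\]
It suffices to show $YH\ge w^*-(\Gamma-1)w$. If $w=0$, then $H=1$ and this is the union bound. Otherwise define $\bar q\in(0,p]$ by $C(\bar q)=w$.

\parhead{Step 2: Equal reception probabilities are worst}
The geometric mean is superadditive on nonnegative vectors. Writing $1-zq_b=(1-z)+z(1-q_b)$, we get
\[
\prod_b(1-zq_b)^{1/K}\ge(1-z)+z(1-\bar q)=1-z\bar q .
\]
By the AM--GM inequality, the integrand of $H$ is at least $\prod_b(1-zq_b)^{(K-1)/K}\ge(1-z\bar q)^{K-1}$. Hence $H\ge w/(K\bar q)$. After division by $w$, it remains to show $\xi(\bar q)\le\Gamma-1$, where
\[
\xi(q):=\frac{w^*}{C(q)}-\frac{Y}{Kq}.
\]

\parhead{Step 3: Extreme reception probabilities are worst}
By AM--GM again, $C(q)=q\sum_{i=0}^{K-1}(1-q)^i\ge Kq(1-q)^{(K-1)/2}$. Therefore
\[
\xi'(q)=\frac Y{Kq^2}-\frac{w^*K(1-q)^{K-1}}{C(q)^2}\ge\frac{Y-w^*}{Kq^2}\ge0,
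\]
and $\xi(\bar q)\le\xi(p)$. The quantity $\xi(p)$ is affine in each $y_c$, so its maximum over $[0,p]^K$ is attained at a vertex. At a vertex with $\ell$ coordinates equal to $p$, its value is $(1-(1-p)^\ell)/C(p)-\ell/K$. This is at most $\Gamma-1$ for $\ell\ge1$, and the value for $\ell=0$ equals that for $\ell=K$. This proves~\eqref{eq:smooth}.

\parhead{Step 4: Tightness}
Let $\ell$ attain the maximum defining $\Gamma$. Take one source of value $1$ and $K-\ell$ sources of value $C(p)/(Kp)$. Each has its own region, where it is received with probability $p$, and it is received nowhere else. If all builders choose the first region, each earns $C(p)/K$, and any move yields the same amount. This is an equilibrium with welfare $C(p)$. Keeping $\ell$ builders there and sending one to each other region gives welfare $1-(1-p)^\ell+(K-\ell)C(p)/K=\Gamma\,C(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disp}]
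Fix a pure Nash equilibrium and distinct builders $b$ and $c$. Recall that $u_c=d_c+\avg{\tau(m_c)}$. Define the positive numbers
\begin{align*}
U&:=\gamma(\delta+\theta\beta)=\theta\gamma(K-\gamma),\\
L&:=\beta+\theta\gamma\bigl(1+(K-2)\beta\bigr)=\theta\bigl(K-\gamma-(K-2)\gamma^2\bigr),
\end{align*}
so that $\kappa_K=1+U/L$. We show that $u_b-u_c\le Ud_b$ and $u_c\ge Ld_b$. Together these give $u_b\le\kappa_Ku_c$.

\parhead{Step 1: Moving to another builder's region}
Let $m:=n-x_b-x_c$. If $c$ moves to $s_b$, its new indicator $x'$ has the same conditional law as $x_b$ given $(I,t)$, and both are conditionally independent of $m$. Its expected bonus becomes $\avg{x'f(m+x_b+1)}\ge\avg{x'f(m+2)}=\avg{x_bf(m+2)}$. The equilibrium condition and Lemma~\ref{lem:basic} give
\begin{equation}\label{eq:copy}
d_c\ \ge\ \avg{x_bf(m+2)}\ \ge\ \beta\avg{x_bf(m+1)}\ \ge\ \beta d_b .
\end{equation}
The same argument gives $d_i\ge\beta d_b$ for every builder $i\ne b$.

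\parhead{Step 2: The utility gap}
Put
\begin{align*}
X&:=\avg{x_b(1-x_c)f(m+1)},&X'&:=\avg{x_b(1-x_c)f(m+2)},\\
Y&:=\avg{x_c(1-x_b)f(m+1)},&Y'&:=\avg{x_c(1-x_b)f(m+2)}.
\end{align*}
The two builders are paid equally when $x_b=x_c$. By~\eqref{eq:pay}, when only one of them includes the transaction, its fraction exceeds the other's by $\delta f(m+1)+\theta f(m+2)$. Thus
\[
u_b-u_c=\delta(X-Y)+\theta(X'-Y').
\]
Subtracting $\avg{x_bx_cf(m+2)}$ from both sides of the first inequality in~\eqref{eq:copy} gives $Y\ge X'$. Lemma~\ref{lem:basic}(iii) gives $X'\ge\beta X$ and $Y'\ge\beta Y$. Since $\delta\ge\theta$ and $X\le d_b$,
\[
u_b-u_c\ \le\ \delta X-(\delta-\theta+\theta\beta)Y\ \le\ \bigl(\delta-\beta(\delta-\theta+\theta\beta)\bigr)X=UX\ \le\ Ud_b .
\]

\parhead{Step 3: The rebate}
Consider a transaction with $m_c\ge1$. The bonus fractions of the builders other than $c$ sum to $m_cf(n)\le m_cf(m_c)\le\alpha$, while $\tau(m_c)\ge\tau(1)=\theta\gamma\alpha$. If $m_c=0$, those bonuses and the rebate are all zero. Hence $\avg{\tau(m_c)}\ge\theta\gamma\sum_{i\ne c}d_i$, and Step 1 gives
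\[
u_c\ \ge\ \beta d_b+\theta\gamma\bigl(1+(K-2)\beta\bigr)d_b=Ld_b .
\]

\parhead{Step 4: Tightness}
Take $K$ regions, each with one source that is received there with certainty and nowhere else. Let the values be $1,\beta,\dots,\beta$, and put builder $i$ in region $i$. Every expected bonus is at least $\beta\alpha=f(2)$, and every move yields at most $f(2)$. So this profile is an equilibrium. Its utilities satisfy
\[
u_2=\beta\alpha+\tau(1)\bigl(1+(K-2)\beta\bigr)=\alpha L,
\qquad
u_1-u_2=\gamma\bigl(\alpha-\tau(1)\bigr)=\alpha U .
\]

\parhead{Step 5: A bound independent of $K$}
Put $k:=K-1$, $w:=1/\gamma=(1+1/k)^k-1+1/K$ and $w_0:=e-1$. Then
\[
\frac1{\kappa_K-1}=w-\frac{K-2}{Kw-1},\qquad\frac1{\kappa_\infty-1}=w_0-\frac1{w_0}.
\]
The binomial theorem gives $(1+1/k)^k\ge\frac52-\frac1{2k}$, so $w\ge\frac32$. Hence $Kw-1\ge(K-\frac23)w$, and $\frac{K-2}{Kw-1}\le\frac1w\bigl(1-\frac4{3K-2}\bigr)$. It follows that
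\[
\frac1{\kappa_K-1}-\frac1{\kappa_\infty-1}\ \ge\ \frac1w\left[\frac4{3K-2}-(w_0-w)\Bigl(w+\frac1{w_0}\Bigr)\right].
\]
If $w\ge w_0$, the bracket is positive. Otherwise $w+1/w_0<w_0+1/w_0<\frac73$. The inequality $\ln(1+1/k)\ge\frac2{2k+1}$ gives $(1+1/k)^k\ge e\bigl(1-\frac1{2K-1}\bigr)$, and so
\[
w_0-w\le\frac e{2K-1}-\frac1K\le\frac{3K+4}{4K(2K-1)}.
\]
The bracket is therefore nonnegative provided that $7(3K+4)(3K-2)\le48K(2K-1)$. This is equivalent to $33K^2-90K+56\ge0$, which holds for all $K\ge2$. Thus $\kappa_K\le\kappa_\infty=1.88004\ldots$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
We check the properties of the payments first, and then prove (a) and (b).

\parhead{Step 1: Budget balance and the potential}
Payments are nonnegative because $v$ is nonnegative and monotone. Fix an order, and let $v_k$ be the value of the union of its first $k$ sub-blocks. The terms in~\eqref{eq:shapley} sum to $\sum_{k=1}^K\delta^{K-k}(v_k-\delta v_{k-1})=v(T_\B)$.

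For $S\subseteq\B$, let $W_S:=\E\,v(T_S)$, which depends only on $\s_S$. With $\lambda_k:=\delta^{K-k}(k-1)!\,(K-k)!/K!$, we have
\[
u_b=\sum_{S\ni b}\lambda_{|S|}\bigl(W_S-\delta W_{S\setminus\{b\}}\bigr).
\]
The function $\sum_{S\ne\emptyset}\lambda_{|S|}W_S$ differs from $u_b$ by terms that do not depend on $s_b$, so it is an exact potential.

\parhead{Step 2: The additive case}
Generate the order from independent uniform arrival times in $[0,1]$. If $b$ arrives at time $1-z$, each other builder arrives later independently with probability $z$. Thus, for $P\subseteq\B\setminus\{b\}$,
\begin{equation}\label{eq:weights}
\delta^{K-1-|P|}\Pr(P_b=P)=\int_0^1(1-z)^{|P|}(\delta z)^{K-1-|P|}\,dz .
\end{equation}
Since $(1-z)+\delta z=1-\theta z$, these weights sum to $f(m+1)$ over the sets $P$ that avoid $m$ given builders other than $b$. In particular, their total is $f(1)=\alpha$.

For a single transaction of value $1$, the difference $v(T_P\cup T_b)-\delta v(T_P)$ equals $\theta$ if $P$ contains an includer, and $x_b$ otherwise. Hence $\pi_b=\theta\alpha+(x_b-\theta)f(m_b+1)$, which is~\eqref{eq:pay}. The payments are linear in $v$, so the claim holds for every additive $v$.

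\parhead{Step 3: A common action set}
Given $\omega$, draw sub-blocks $O_1,\dots,O_K$ for the actions $s_1^*,\dots,s_K^*$, independently of each other and of $T_1,\dots,T_K$. Their union $O$ satisfies $\E\,v(O)=W^*$. For every set $T$, submodularity and monotonicity give
\[
\theta\sum_cv(T\cup O_c)-\delta v(T)=\theta\Bigl[v(T)+\sum_c\bigl(v(T\cup O_c)-v(T)\bigr)\Bigr]\ge\theta\,v(T\cup O)\ge\theta\,v(O).
\]
When $b$ deviates to $s_c^*$, its sub-block can be taken to be $O_c$. Apply the inequality with $T=T_P$, sum with the weights~\eqref{eq:weights}, and take expectations. This gives $\theta\sum_cu_b(s_c^*,\s_{-b})\ge\theta\alpha W^*$, which is Lemma~\ref{lem:safe}. The proof of Theorem~\ref{thm:main} used only that lemma and budget balance, so (a) follows.

\parhead{Step 4: Arbitrary action sets}
Keep the same $O_1,\dots,O_K$. For $z\in[0,1]$, let $Q_z\subseteq\B$ contain each builder independently with probability $(1-z)/(1-\theta z)$, independently of everything else. The complementary probability is $\delta z/(1-\theta z)$. Hence the integrand in~\eqref{eq:weights} equals $(1-\theta z)^{K-1}\Pr(Q_z\setminus\{b\}=P)$, and
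\[
u_b(s_b^*,\s_{-b})=\int_0^1(1-\theta z)^{K-1}\,\E\bigl[v(T_{Q_z\setminus\{b\}}\cup O_b)-\delta\,v(T_{Q_z\setminus\{b\}})\bigr]\,dz .
\]
For every $Q\subseteq\B$, submodularity and monotonicity give
\[
\sum_b\bigl[v(T_{Q\setminus\{b\}}\cup O_b)-v(T_{Q\setminus\{b\}})\bigr]\ge\sum_b\bigl[v(T_Q\cup O_b)-v(T_Q)\bigr]\ge v(O)-v(T_Q).
\]
Adding the sub-blocks of $Q$ one at a time shows that $\sum_b[v(T_Q)-v(T_{Q\setminus\{b\}})]\le v(T_Q)$. Equivalently, $\theta\sum_bv(T_{Q\setminus\{b\}})\ge\delta\,v(T_Q)$. Adding this to the previous display gives
\[
\sum_b\bigl[v(T_{Q\setminus\{b\}}\cup O_b)-\delta\,v(T_{Q\setminus\{b\}})\bigr]\ge v(O)-\theta\,v(T_Q)\ge v(O)-\theta\,v(T_\B).
\]
Taking expectations and integrating over $z$, we obtain
\[
\sum_bu_b(s_b^*,\s_{-b})\ge\alpha\bigl(W^*-\theta\,W(\s)\bigr).
\]
At a coarse correlated equilibrium, the expectation of the left side is at most $\E\,W(\s)$. Thus $\alpha W^*\le(1+\alpha\theta)\,\E\,W(\s)$, which is (b).
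\end{proof}

\end{document}
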